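# Backlog Replay in Wireless Vehicular Platoons: Superpolynomial Error Amplification over Heavy-Tailed FCFS Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platoon's wireless links are often judged by the probability that a packet meets a control deadline. This paper asks what the packets that miss the deadline do to the platoon. We consider a linearized optimal velocity controller that holds its latest packet, fed by independent first-come, first-served (FCFS) M/G/1 links of load $\rho<1$. The service time has a power tail of index $m>2$, as under Nakagami-$m$ fading that stays fixed during each packet. First, we show that the backlog left by one fade of length $L$ can multiply the error by $\exp[(1-o(1))\ln^2L/(2\ln(1/\rho))]$. Then, for links fast enough to give almost sure plant stability, we prove that the peak error of a perturbed first follower exceeds $R$ with probability $\exp[-(m+o(1))\sqrt{2\ln(1/\rho)\ln R}]$. At any link speed, every positive moment of its error grows exponentially in time. Over fast links, a lasting change in the leader's speed or position almost surely produces errors that grow faster than every power of the platoon size. Finally, we show that sufficiently fast links without a buffer restore that follower's moments of any given order below $m$. If $m>5$ and the gains are strictly string stable without delay, they also restore string stability for finite-energy maneuvers.

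## I. Introduction

Vehicles in a platoon keep short gaps by exchanging positions and speeds over vehicle-to-vehicle (V2V) links. Because these links fade, the controller and the network have to be designed together. Zeng, Semiari, Saad, and Bennis [1] proposed a framework for doing so. They derived delay thresholds for an optimal velocity controller and modeled each transmitter as an FCFS queue served at the Shannon rate of a Nakagami channel. Their measure of reliability is the probability that the delay is below the thresholds.

This measure does not describe what happens above the thresholds. An FCFS transmitter loses nothing during a deep fade. When the channel recovers, it plays the stored history to the controller at an accelerated pace. The controller's reactions join the queue and are replayed in turn. We ask how much damage this causes, and whether high reliability prevents it.

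Earlier work falls into two groups. The first studies platoon stability under random communication, including delays caused by packet drops [2] and lossy links [3], [4]. The recent criterion in [5] uses the full delay distribution, but requires independent delays with bounded support. The second group studies the age of information in queues [6], the benefit of discarding packets [7], and estimation error as a function of age [8]. The first group has no backlog. The second evaluates functions of the current age, whereas the error studied here compounds over an entire busy period.

The main contribution of this paper is an analysis of the controller of [1] driven by the sample paths of its transmission queue. Under the assumptions of Section II, the results are as follows.

- We quantify the amplification caused by one fade. It is superpolynomial in the length of the fade, although the uncontrolled vehicle only drifts linearly.
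- For almost surely stable loops, we find the exact logarithmic tail of the first follower's peak error. It is heavier than every power law, and its leading constant does not involve the control gains.
- We prove that no gains or bandwidth give moment stability of any positive order. We also prove that fast links make the platoon almost surely plant stable and yet almost surely string unstable.
- We show that, on fast links, removing the buffer restores moments of order below $m$. Under further conditions on $m$ and the gains, it restores string stability.

Several ingredients have precedents. Growth of the form $\exp(c\ln^2L)$ is classical for equations with proportional delay [9]. Our Wronskian argument adapts the exterior-product positivity of Mallet-Paret and Nussbaum [10], who treat first-order equations with constant delay. A gap between typical and moment behavior is familiar from multiplicative noise [11]. To our knowledge, the tail law and the instability results below are new.

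Section II gives the model, and Section III analyzes the backlog. Section IV treats plant and string stability. Section V considers the transmitter design, and Section VI concludes. The main proofs are in the Appendix.

## II. System Model

### A. Channel and Queuing Model

A leader, indexed $0$, is followed by vehicles $1,\dots,M$. Link $i$ carries data to follower $i$, and we omit this index when possible. Packets are generated at the points $s_1<s_2<\cdots$ of a Poisson process of rate $\lambda$. They have i.i.d. service times $D_j>0$ and are received at times
$$r_j=\max(r_{j-1},s_j)+D_j,\qquad r_0=0.$$
We neglect processing time. The links are independent and have a common law that does not depend on $M$. Throughout, we assume
$$\mathbb P(D>x)\sim c_Dx^{-m},\quad c_D>0,\quad m>2,\qquad \rho=\lambda\mathbb ED<1. \tag{1}$$
We write $\theta=\ln(1/\rho)$, and $\bar T$ for the stationary mean packet delay.

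The power tail comes from the channel model of [1]. There, a packet of $S$ bits sent over bandwidth $\omega$ takes time $D=S/(\omega\log_2(1+\mathrm{SINR}))$.

**Lemma 1.** *Let $\mathrm{SINR}=\mathsf f/\mathcal I$, where $\mathsf f$ is Gamma distributed with shape $m$. Let the normalized interference plus noise $\mathcal I>0$ be independent of $\mathsf f$, with $\mathbb E\mathcal I^m<\infty$. Then $\mathbb P(D>x)\sim c_Dx^{-m}$.*

*Proof:* The event $D>x$ is the event $\mathsf f<(2^{S/(\omega x)}-1)\mathcal I$. The ratio $\mathbb P(\mathsf f<y)/y^m$ is bounded and has a positive limit as $y\to0$. Dominated convergence finishes the proof. ∎

The moment condition holds for the Poisson interferers of [1] whenever they keep a positive distance from the receiver.

### B. Control Model

Let $g_i(t)=s_j$ for $r_j\le t<r_{j+1}$, with $s_0=-1$. This is the time stamp of the packet in use, so the delay is $\tau_i(t)=t-g_i(t)$. The spacing errors $\delta_i$ and velocity errors $z_i$ of [1] satisfy
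$$\dot\delta_i=z_{i-1}-z_i,\qquad \dot z_i(t)=w_i(g_i(t))-Cz_i(t),\qquad w_i=A\delta_i+Bz_{i-1}. \tag{2}$$
Here $A=av_{\max}/(d_{\rm sparse}-d_{\rm dense})$, $B=b$, and $C=a+b$, with gains $a,b>0$. These equations agree with the saturating optimal velocity law while the headways remain in $[d_{\rm dense},d_{\rm sparse}]$. The leader's motion and the initial data $\delta_i(0),z_i(0),w_i(s_0)$ are deterministic.

Behind a *steady leader*, meaning $z_0\equiv0$, the error $x=\delta_1$ solves
$$\ddot x+C\dot x+Ax(g(t))=0. \tag{3}$$
Put $\kappa=A/C$. The state of (3) is $\xi(t)=(x(t),\dot x(t)/\kappa,x(g(t)))$, with the maximum norm. The letter $c$ denotes positive constants that may change from line to line.

## III. Backlog Analysis of the Wireless Link

### A. Rounds of Replay

Let $\phi(s)$ be the reception time of the first packet generated at or after $s$. Then
$$g(t)\ge s\iff t\ge\phi(s). \tag{4}$$
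Given $T_0$, set $T_{k+1}=\phi(T_k)$ and call $[T_k,T_{k+1})$ *round* $k$. During round $k+1$, the controller reads the data of round $k$. Define
$$L_k=T_{k+1}-T_k,\qquad \Pi_k=\prod_{l=0}^k(1+\kappa L_l).$$
For $T_0+1\le T'\le T_1$, let $X$ vanish up to $T_0$, start at rest, and solve
$$\ddot X+C\dot X+AX(g(t))=A\,\mathbf 1_{[T_0,T')}(t). \tag{5}$$
Fix an integer $d\ge2$ and put $N=2d-1$. Cut round $0$ into equal *cells* $I_0,\dots,I_{N-1}$, and set $I_{n+N}=g^{-1}(I_n)$. By (4), the cells are consecutive intervals, and $I_n$ lies in round $\lfloor n/N\rfloor$.

**Lemma 2.** *(a) Suppose $|x(T_0)|\le1$ and $|\dot x(T_0)|\le\kappa$. Suppose also that $|\ddot x+C\dot x|\le A$ in round $0$ and that (3) holds afterwards. Then $|x|$ and $|\dot x|/\kappa$ are at most $\Pi_k$ on $[T_0,T_{k+1}]$.*

*(b) There is $c_0=c_0(A,C)>0$ with the following property. If $l\ge2$ and $I_0,\dots,I_{ld}$ have length at least $1$, then for all $t\in I_{ld}$ and $s\in I_{(l-1)d}$,*
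$$|X(t)|+|X(s)|\ge \frac{c_0^{\,l}}{\Pi_{\lfloor ld/N\rfloor}}\prod_{k=3}^l|I_{kd-1}|. \tag{6}$$

*Proof:* See Appendix A. ∎

After a fade of length $L$, round $k$ lasts about $L\rho^k$. The product of these lengths, while they exceed one, is about $\exp(\ln^2L/(2\theta))$. Since $X$ oscillates, cancellations could make it much smaller than this product. Part (b) rules that out, because the product in (6) has nearly two factors per round.

### B. Amplification by One Fade

Fix a link. Let $\Delta_j=w(s_j)-w(s_{j-1})$, and let $V_j=(r_{j-1}-s_j)_+$ be the waiting time of packet $j$. Both are measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by the upstream links, $s_1,\dots,s_j$, and $D_1,\dots,D_{j-1}$. Write
$$G_\epsilon(L)=\exp\Big(\frac{(1-\epsilon)\ln^2L}{2\theta}\Big).$$

**Lemma 3.** *For each $\epsilon\in(0,1)$ there are $c,L_\epsilon>0$ such that the following holds for every link, every $j\ge1$, and every $L\ge L_\epsilon$. Given $\mathcal F_j$, with probability at least $cL^{-m}$ there is $j'>j$ with*
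$$|\Delta_{j'}|\ge G_\epsilon(L)|\Delta_j|,\qquad s_{j'}\le s_j+(L+V_j)^2,\qquad V_{j'}\le\tfrac12(L+V_j). \tag{7}$$

*Proof:* See Appendix B. ∎

The bound is uniform in the state, the existing backlog, and the predecessor's motion. It also holds at stopping indices, by conditioning on their value. We can therefore apply it repeatedly, in time or along the platoon.

## IV. Stability Analysis of the Control System

### A. Plant Stability

We first confirm that a short mean delay makes a finite platoon converge.

**Proposition 1.** *There is $\beta_0=\beta_0(A,C)>0$ with the following property. Suppose that*
$$\lambda^{-1}+\bar T<\beta_0,\qquad\text{or}\qquad A=2,\ \ C=4,\ \ \lambda=10\ \mathrm{s}^{-1},\ \ \bar T\le24\ \mathrm{ms}. \tag{8}$$
*Then, behind a steady leader, all errors of every finite platoon almost surely decay exponentially.*

*Proof:* See Appendix C. ∎

The second case uses the gains and packet rate of the simulations in [1]. It covers every mean delay below the $13.9$ ms threshold found there. Convergence, however, says little about the transient.

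**Theorem 1.** *Suppose that the state of (3) almost surely decays exponentially from every initial value, as it does under (8). Behind a steady leader, for every $\xi(0)\ne0$,*
$$\lim_{R\to\infty}\frac{\ln\mathbb P(\sup_t|\delta_1(t)|>R)}{\sqrt{\ln R}}=-m\sqrt{2\ln(1/\rho)}. \tag{9}$$

*Proof:* See Appendix D. ∎

The theorem has an exact counterpart for the saturating controller.

**Corollary 1.** *Under the same assumptions, let the target headway lie in $(d_{\rm dense},d_{\rm sparse})$ and let the initial state be $\xi(0)/R$. Under the saturating law, the first headway leaves $[d_{\rm dense},d_{\rm sparse}]$ with probability $\exp[-(m+o(1))\sqrt{2\theta\ln R}]$.*

*Proof:* The two models agree until the exit. By linearity, the exit event lies between two events of the form in (9), with thresholds proportional to $R$. ∎

**Theorem 2.** *Behind a steady leader, for all gains, all links satisfying (1), every $\xi(0)\ne0$, and every $p>0$,*
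$$\liminf_{t\to\infty}\frac1t\ln\mathbb E|\delta_1(t)|^p>0.$$

*Proof:* See Appendix E. ∎

### B. String Stability

For one follower, large amplification is a rare event. In a long platoon it becomes certain.

**Theorem 3.** *Assume (8) and zero initial data. Let $z_0$ be Lipschitz, with $z_0(0)=0$, and equal to a constant $\bar z$ after a finite time. Suppose that $\bar z\ne0$, or that $\bar z=0$ and $\int_0^\infty z_0\ne0$. Then, almost surely,*
$$\liminf_{M\to\infty}\frac{\ln\max_{i\le M}\sup_t|\delta_i(t)|}{\ln^2M}\ge\frac1{2m^2\ln(1/\rho)}. \tag{10}$$

*Proof:* See Appendix F. ∎

To compare with reliability, speed up the links by the scaling
$$(\lambda,D)\longmapsto(\lambda/\varepsilon,\ \varepsilon D). \tag{11}$$
As $\varepsilon\to0$, the probability of meeting any positive deadline tends to one, and (8) holds. Yet the right-hand sides of (9) and (10) do not change. Multiplying only the service speed by $k$ merely adds $\ln k$ to $\theta$.

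## V. Transmitter Design

Now keep the channel and the controller, but discard every packet that finds the transmitter busy.

**Theorem 4.** *Consider such bufferless links under the scaling (11).*

*(a) Let $0<p<m$ and let the leader be steady. For all sufficiently small $\varepsilon$, we have $\mathbb E\sup_t|\delta_1(t)|^p<\infty$ and $\mathbb E|\delta_1(t)|^p\to0$.*

*(b) Let $m>5$ and $C^2>B^2+2A$. Let the initial data be zero, and let $z_0\in H^1(0,\infty)$ with $z_0(0)=0$. For all sufficiently small $\varepsilon$, almost surely $\sup_{i\ge1}\sup_t|\delta_i(t)|<\infty$.*

*Proof:* See Appendix G. ∎

The gain condition in (b) says that the string stability threshold of [1] is positive. A smooth, temporary slowdown of the leader satisfies the hypotheses of both Theorem 3 and Theorem 4(b). For such gains, $m>5$, and fast links, the buffer alone therefore decides whether the errors stay bounded along the platoon.

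## VI. Conclusions

We have shown that an FCFS buffer turns power-law fades into errors with no finite peak moments, and that high reliability does not prevent string instability. For design, this favors discarding stale packets over adding bandwidth.

The results are asymptotic. They concern fades that are long compared with $1/\kappa$, which is $2$ s for the gains of [1], and they rely on the absence of a transmission timeout. Apart from Corollary 1, they concern the linearized dynamics. The constant in (9) is exact, but we do not claim that (10) or the condition $m>5$ is sharp. Whether the growth along the platoon is exponential remains open.

## Appendix

### A. Proof of Lemma 2

(a) Put $\Pi_{-1}=1$. Inductively, $|\ddot x+C\dot x|\le A\Pi_{k-1}$ in round $k$. Hence $|\dot x|\le\kappa\Pi_{k-1}$ and $|x|\le\Pi_{k-1}(1+\kappa L_k)$ there.

(b) Let $h(u)=(1-e^{-Cu})/C$ and $c_0=\min\{\kappa h(1),A\int_0^1h\}$. In round $0$,
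$$X(t)=A\int_{T_0}^{\min(t,T')}h(t-u)\,du.$$
Thus $X\ge0$ there, and
$$X\ge c_0\quad\text{on }[T_0+1,T_1]. \tag{12}$$
Let $Y$ vanish up to $T_1$ and solve (3) afterwards, with $\dot Y(T_1+)=\kappa$. By (a), $|Y|\le\Pi_k$ up to time $T_{k+1}$. Define
$$W(t,s)=Y(t)X(s)-X(t)Y(s),\qquad \psi=\dot YX-\dot XY.$$
Call $(t,s)$ *admissible* if $\max(T_0,g(t))\le s\le t$.

For an admissible pair with $s\le T_1$, the delayed term of $Y$ vanishes up to time $t$. Therefore
$$W(t,s)=\kappa h((t-T_1)_+)X(s)\ge0. \tag{13}$$
After $T_1$, both functions solve (3). Differentiation and variation of constants give, for $t\ge s\ge T_1$,
$$\dot\psi(t)=-C\psi(t)+AW(t,g(t)),\qquad\psi(T_1)\ge0, \tag{14}$$
$$W(t,s)=h(t-s)\psi(s)+A\int_s^th(t-u)\,W(s,g(u))\,du. \tag{15}$$
If $(t,s)$ is admissible, so is every pair $(s,g(u))$ in (15), because $g$ is nondecreasing.

We claim that $W\ge0$ on all admissible pairs. Suppose this holds when $s\le T_k$, which for $k=1$ is (13). Then (14) gives $\psi\ge0$ on $[T_1,T_{k+1}]$. Since $g(u)<T_k$ for $u<T_{k+1}$, equation (15) gives $W\ge0$ on admissible pairs with $t\le T_{k+1}$. A second use of (15) extends this to those with $s\le T_{k+1}$. The claim follows by induction.

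Let $W_k$ be the infimum of $W$ on $I_{kd}\times I_{(k-1)d}$. These pairs are admissible for $k\ge2$, as $d<N$. By (12) and (13), $W_2\ge c_0^2$.

For $k\ge3$, keep only $u\in I_{kd-1}$ in (15). Then $g(u)\in I_{kd-1-N}=I_{(k-2)d}$. Since $h$ increases,
$$W_k\ge AW_{k-1}\int_0^{|I_{kd-1}|}h\ \ge\ c_0|I_{kd-1}|W_{k-1}.$$
Finally, $W(t,s)\le\Pi_{\lfloor ld/N\rfloor}(|X(t)|+|X(s)|)$, which proves (6). ∎

### B. Proof of Lemma 3

Let $\mathcal S(y)$ denote the work generated during a time $y$. Let $\hat D$ be an independent variable, distributed as an interarrival time plus a service time.

For any $t$, the quantity $\phi(t)-t$ is at most the work present at $t$, plus the time to the next arrival, plus that arrival's service time. The work present at $T_{k+1}$ was generated in round $k$, after the packet received at $T_{k+1}$. Conditionally on all packets up to that one, we therefore have
$$L_{k+1}\le_{\rm st}\mathcal S(L_k)+\hat D. \tag{16}$$

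*Step 1: exchanging two service times.* Choose $x_*$ with $\mathbb P(x\le D\le2x)\ge cx^{-m}$ for $x\ge x_*$. Given $\mathcal F_j$, the event
$$\mathcal B=\{s_{j+1}\le s_j+x_*,\ \ D_j\in[x_*,2x_*],\ \ D_{j+1}\in[L,2L]\}$$
has probability at least $cL^{-m}$. Compare an outcome in $\mathcal B$ with the outcome in which $D_j$ and $D_{j+1}$ are exchanged, and mark the latter by a prime.

In both outcomes, packet $j+1$ is already waiting when packet $j$ is received. Hence only one reception time changes, from $T_0:=r_j$ to $T':=r_j'$. For large $L$, we have $T_0+1\le T'\le r_{j+1}\le T_1$.

On $[T_0,T')$ the two controllers hold $w(s_j)$ and $w(s_{j-1})$, respectively. The predecessor's motion is the same in both. Subtracting the two copies of (2) gives
$$w'-w=\Delta_jX, \tag{17}$$
with $X$ as in (5).

*Step 2: lengths of rounds and cells.* Condition also on values of $s_{j+1},D_j,D_{j+1}$ in $\mathcal B$. Later packets form a fresh marked Poisson process. For a small $\eta>0$, put
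$$\Lambda=L+V_j,\qquad \ell=\ln\Lambda,\qquad K=\lfloor(1-2\eta)\ell/(\theta+\eta)\rfloor.$$
The following events have probability tending to one as $\Lambda\to\infty$, uniformly in the conditioning.

1. $L_k\le\ell^2\Lambda\rho^k$ for all $k\le K+1$.
2. At most $2\lambda\Lambda^2$ packets are generated in $(s_{j+1},s_j+\Lambda^2]$.
3. $\phi(s')-\phi(s)\ge e^{-\theta-\eta}(s'-s)$ for all $s,s'$ in that interval with $s'-s\ge\Lambda^\eta$.

For event 1, note that $\mathbb EL_0\le2L+\rho(V_j+2x_*)+\mathbb E\hat D\le c\Lambda$. By (16), $\mathbb EL_k\le c\Lambda\rho^k$ for $k\le K+1$. Markov's inequality then bounds the failure probability by $O(K/\ell^2)$. Event 2 follows from the law of large numbers.

For event 3, observe that $\phi(s')-\phi(s)$ is at least a sum of $n$ consecutive service times, where $n$ counts the packets generated in $[s,s')$. Apply lower-tail Chernoff bounds to Poisson counts on intervals with integer endpoints, and to sums of consecutive nonnegative service times. We need $O(\Lambda^4)$ such bounds, and each fails with probability at most $e^{-c\Lambda^\eta}$.

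Assume all three events. Event 1 gives $T_{K+2}\le s_j+\Lambda^2$. Also $L_0\ge c\Lambda$. If $V_j\le L$, this follows from $L_0\ge D_{j+1}$. Otherwise it follows from event 3 applied to $(s_{j+1},T_0]$, whose length is at least $V_j$.

By event 3 and induction, every cell in round $k\le K$ has length at least $c\Lambda e^{-(\theta+\eta)k}$. This is at least $c\Lambda^{2\eta}$, so event 3 applies at each step.

*Step 3: amplification.* Apply (6) with $l=\lfloor KN/d\rfloor$. The bounds above give
$$\ln\Big(c_0^{\,l}\prod_{k=3}^l|I_{kd-1}|\Big)\ge\Big(2-\frac1d\Big)\frac{(1-4\eta^2)\ell^2}{2(\theta+\eta)}-O(\ell),\qquad \ln\Pi_K\le\frac{\ell^2}{2\theta}+O(\ell\ln\ell).$$
Fix $d$ large and $\eta$ small. For large $\Lambda$, the right-hand side of (6) then exceeds $2G_{\epsilon/2}(\Lambda)$.

By event 3, both cells in (6) contain a time stamp. At one of these stamps, $|X|\ge G_{\epsilon/2}(\Lambda)$. Since $X(s_{j+1})=0$, event 2 yields $j'\ge j+2$ with $s_{j'}<T_{K+1}$ and
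$$|X(s_{j'})-X(s_{j'-1})|\ge2G_\epsilon(\Lambda).$$
In rounds $k\le\sqrt\ell$, Lemma 2(a) gives $|X|\le\exp(O(\ell^{3/2}))$. So $s_{j'}$ lies in a round $k\in(\sqrt\ell,K]$, and
$$V_{j'}\le L_k+L_{k+1}\le2\ell^2\Lambda\rho^{\sqrt\ell}\le\Lambda/2.$$

Both $s_{j'}$ and $V_{j'}$ are unchanged by the exchange. By (17), at least one of the two outcomes satisfies (7). The exchange preserves the conditional law given $\mathcal F_j$. Hence (7) has conditional probability at least $\mathbb P(\mathcal B\mid\mathcal F_j)/4$ for large $L$. ∎

### C. Proof of Proposition 1

We prove a quantitative estimate that is also needed for Theorem 3. Let $z_0=\bar z$ after a finite time, and define
$$x_0(t)=-\int_t^\infty(z_0-\bar z),\qquad x_i=x_{i-1}-\delta_i+\bar z(C-B)/A.$$
Extend $x_i$ constantly to $[s_0,0]$. For $t\geq0$ we have $\dot x_i=z_i-\bar z$ and
$$\ddot x_i+C\dot x_i+Ax_i=A(e+F),\qquad e(t)=\int_{g(t)}^t\dot x_i.$$
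After $r_1$, $F=(x_{i-1}+(B/A)\dot x_{i-1})(g(t))$. Before $r_1$, $|F|\le cK_i$, where $K_i=|x_i(0)|+|\dot x_i(0)|+|w_i(s_0)-C\bar z|$.

Write $x=x_i$ and $v=\dot x_i$. The delay-free system is Hurwitz. Hence a suitably scaled Lyapunov norm $\nu(x,v)$ satisfies, almost everywhere,
$$\dot\nu\le-\mu\nu-\beta_1|v|+\tfrac34|e+F|,\qquad |v|\le c_1\nu,$$
with $\mu>0$ and $\beta_1\ge0$. For $A=2$ and $C=4$, differentiating $\nu=|x+v/4|+|v|/8$ gives $\mu=1/4$, $\beta_1=9/32$, and $c_1=8$.

Put $\beta(t)=\phi(t)-t$ and use the Lyapunov–Krasovskii functional $U=\nu+J$, where
$$J(t)=\int_{g(t)}^t(\phi(s)-t)|v(s)|\,ds=\int_0^t(\phi(s)-t)_+|v(s)|\,ds.$$
We have $\dot J=\beta|v|-\int_g^t|v|$ and $J\le\beta\int_g^t|v|$. Using $\min(1,1/y)\ge1-(y-1)_+$, we obtain
$$\dot U\le\chi U+|F|,\qquad \chi=-\mu+\mu(4\mu\beta-1)_++c_1(\beta-\beta_1)_+. \tag{18}$$

Let $-\gamma$ be the stationary mean of $\chi$. The variable $\beta$ is at most the workload plus an independent copy of $\hat D$, and the mean workload is $\bar T-\mathbb ED$. Thus $\gamma>0$ if $\lambda^{-1}+\bar T<\beta_0:=\mu/(4\mu^2+c_1)$. In the second case of (8),
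$$-\gamma\le-\tfrac14+\tfrac{33}4\big(\bar T+\tfrac1{10}e^{-45/16}\big)<0.$$

Cut time into *cycles* at the receptions that empty the queue. Their lengths $\Theta_n$ are i.i.d. Under (1), the busy period has a regularly varying tail of index $-m$ [12]. We can therefore fix $q\in(1,2)$ with $\mathbb E\Theta_1^{2q}<\infty$, and then fix $\sigma\in(1/q,1)$.

In cycle $n$, we have $\beta\le\Theta_n+\Theta_{n+1}$ and $\tau\le\Theta_{n-1}+\Theta_n$, with $\Theta_0=1$. The cycle integrals $\zeta_n$ of $\chi+\gamma$ are centered, identically distributed, 1-dependent, and in $L^q$. For $t$ in cycle $n$,
$$\Big|\int_0^t(\chi+\gamma)\Big|+\tau(t)\le\Xi_n:=\Big|\sum_{k<n}\zeta_k\Big|+c(1+\Theta_{n-1}+\Theta_n+\Theta_{n+1})^2.$$

Independent centered variables satisfy $\mathbb E|\sum\zeta_k|^q\le2\sum\mathbb E|\zeta_k|^q$ [13]. Applying this and Doob's inequality to the odd and even terms gives $\mathbb E\max_{k\le n}\Xi_k^q\le cn$. Summing over dyadic $n$ shows that $\sup_n\Xi_n/n^\sigma\in L^q$.

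Let $\mathcal N(t)$ count the packets generated by time $t$. Time $t$ lies in a cycle of index at most $1+\mathcal N(t)$, and $\sup_t(1+\mathcal N(t))/(1+t)$ has all moments. By Hölder's inequality,
$$H_i=\sup_t\frac{|\int_0^t(\chi+\gamma)|+\tau(t)}{(1+t)^\sigma}+\sup_t\frac{1+\mathcal N(t)}{1+t}$$
has finite mean. The variables $H_i\ge1$ are i.i.d. across links.

Set $u_i(t)=\sup_{0\le s\le t}e^{\gamma s}(|x_i(s)|+|\dot x_i(s)|)$. Integrating (18) gives $u_i(t)\le e^{cH_i(1+t)^\sigma}(K_i+u_{i-1}(t))$. Consequently,
$$|x_i(t)|+|\dot x_i(t)|\le\Big(u_0(\infty)+\sum_{k\le i}K_k\Big)\exp\Big(-\gamma t+c(1+t)^\sigma\sum_{k\le i}H_k\Big). \tag{19}$$
Since $\sigma<1$, the proposition follows. ∎

### D. Proof of Theorem 1

*Lower bound.* Until $r_1$, the solution follows a deterministic curve. This curve equals $x(s_0)$ throughout $[0,1]$ only if $\xi(0)=0$. Hence, for some $c_2>0$,
$$\mathbb P(s_1\le1,\ |\Delta_1|\ge c_2)>0. \tag{20}$$
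Apply Lemma 3 at $j=1$, with $L$ defined by $c_2G_\epsilon(L)=4AR$. Since $|\Delta_{j'}|\le2A\sup|x|$, we obtain $\mathbb P(\sup|x|>R)\ge cL^{-m}$. Here $\ln L\sim\sqrt{2\theta\ln R/(1-\epsilon)}$. Now let $\epsilon\to0$.

*Upper bound for one cycle.* Use the cycles of Appendix C. Let $e^{Q}$ be the supremum, over the first cycle, of the norm of the map $\xi(0)\mapsto\xi(t)$. We show that
$$\mathbb Ee^{u\sqrt Q}<\infty\qquad\text{for all }0<u<m\sqrt{2\theta}. \tag{21}$$

Take $T_0=0$. Regard the packets arriving during a service as its offspring. Generation $k$ has mean size $\rho^k$ and is received by time $T_{k+1}$. Thus the cycle ends by $T_n$ with probability at least $1-\rho^n$. In that case $Q\le\ln\Pi_{n-1}$, by Lemma 2(a).

Fix $p\in(1,m)$ and a small $\eta>0$. With $L_{-1}=0$, define
$$y_k=\ln^+\frac{L_k}{L_*},\qquad \alpha_k=\ln^+\frac{L_k}{\max(\rho L_{k-1},L_*)},\qquad \Sigma_k=\sum_{l=0}^k\alpha_l.$$
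As $y\to\infty$, $(\mathcal S(y)+\hat D)/(\rho y)\to1$ in $L^p$. By (16), we can choose $L_*$ so that $\mathbb E[e^{p\alpha_k}\mid L_0,\dots,L_{k-1}]\le e^\eta$. Hence
$$\mathbb P(\Sigma_n>y)\le e^{\eta(n+1)-py}.$$

Next, $y_{k+1}\le(y_k-\theta)_++\alpha_{k+1}$ and $y_k\le\Sigma_k$. Therefore
$$y_{k+1}^2\le(y_k-\theta)^2+\Sigma_{k+1}^2-\Sigma_k^2.$$
Summing, and using $y_0=\Sigma_0$, gives $2\theta\sum_{k<n}y_k\le\Sigma_n^2+n\theta^2$. Also $\ln(1+\kappa L_k)\le y_k+\ln(1+\kappa L_*)$. Taking $n=\lceil py/\theta\rceil$ yields
$$\mathbb P\Big(Q>\frac{y^2}{2\theta}+c(1+y)\Big)\le c\,e^{-p(1-\eta/\theta)y}.$$
Letting $p\to m$ and $\eta\to0$ proves (21).

*Upper bound for all cycles.* The cycles act on $\xi$ by i.i.d. matrices $\mathbf M_n$ with $\mathbb E\ln^+\|\mathbf M_1\|<\infty$. By the Furstenberg–Kesten theorem [14], almost surely
$$n^{-1}\ln\|\mathbf M_n\cdots\mathbf M_1\|\to\inf_kk^{-1}\mathbb E\ln\|\mathbf M_k\cdots\mathbf M_1\|.$$
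The hypothesis makes this limit negative.

We can therefore group the cycles into blocks of fixed size whose log-norms $Z_l$, truncated from below, have finite negative mean. Let $\bar Q_l\ge Z_l$ be the sum of the variables $Q$ in block $l$. By independence and subadditivity of the square root, $\bar Q_l$ satisfies (21). Moreover,
$$\ln\frac{\sup|x|}{\|\xi(0)\|}\le\sup_{l\ge1}\big(Z_1+\dots+Z_{l-1}+\bar Q_l\big). \tag{22}$$

Choose $\eta_0>0$ with $\mathbb EZ_1+\eta_0<0$, and put $Z^*=\sup_{n\ge0}\sum_{k\le n}(Z_k+\eta_0)$. We use the Pakes–Veraverbeke theorem [15]. It states that if a random walk has negative drift and a subexponential integrated increment tail, then the tail of its maximum is asymptotic to that integrated tail divided by the absolute drift.

Let $u<u'<m\sqrt{2\theta}$. The variable $Z_1+\eta_0$ is stochastically dominated by one with negative mean whose tail eventually equals $e^{-u'\sqrt y}$. The theorem applies to this dominating variable and gives $\mathbb Ee^{u\sqrt{Z^*}}<\infty$.

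Since $\bar Q_l$ is independent of the earlier blocks, the right-hand side of (22) exceeds $y$ with probability at most
$$\mathbb Ee^{u\sqrt{Z^*}}\ \mathbb Ee^{u\sqrt{\bar Q_1}}\sum_{l\ge0}e^{-u\sqrt{y+\eta_0l}}=e^{-(u-o(1))\sqrt y}.$$
Let $u\to m\sqrt{2\theta}$. ∎

### E. Proof of Theorem 2

Take $\epsilon=1/2$ in Lemma 3. Choose $L$ so large that $\pi=cL^{-m}$ and $G=G_{1/2}(L)$ satisfy $\pi G^p\ge2$.

Start from $j_0=1$ on the event (20), and note that $V_1=0$. Let $j_{n+1}$ be the first index satisfying (7) relative to $j_n$. These are stopping indices. With probability at least $c\pi^n$, the index $j_n$ exists and
$$|\Delta_{j_n}|\ge c_2G^n,\qquad s_{j_n}\le1+4L^2n,\qquad V_{j_n}\le L.$$

For large $t$, take the largest $n$ with $2+4L^2n+L+2x_*\le t$. Repeat Step 1 of Appendix B at $j_n$, with $t$ in place of $L$. Then $T_0+1\le t\le T'$. By (12) and (17), one of the two outcomes has $|w_1(t)|\ge c_0|\Delta_{j_n}|/2$. Hence
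$$\mathbb E|\delta_1(t)|^p\ge ct^{-m}(\pi G^p)^n\ge ct^{-m}2^n.$$
Since $n\sim t/(4L^2)$, the theorem follows. ∎

### F. Proof of Theorem 3

We first show that every link carries an increment that is at least polynomially small in $M$. In (19), $K_i=O(i)$, and $\sum_{i\le M}H_i=O(M)$ almost surely. At time $t_M=M^{2/(1-\sigma)}$ we therefore have $\max_{i\le M}|x_i(t_M)|\to0$.

Now
$$\int_0^{t_M}z_i=\bar z\Big(t_M-\frac{i(C-B)}A\Big)-x_0(0)+x_i(t_M).$$
If $\bar z=0$, then $x_0(0)=-\int_0^\infty z_0\ne0$. In either case, the modulus of this integral is bounded below for large $M$, uniformly in $i\le M$.

On the other hand, (2) gives
$$\sup_{t\le t_M}|z_i|\le C^{-1}\mathcal N(t_M)\max_{j\le\mathcal N(t_M)}|\Delta_j|,\qquad \mathcal N(t_M)\le H_i(1+t_M).$$
Put $c_3=2+4/(1-\sigma)$. Almost surely, for all large $M$, every link $i\le M$ thus has an increment with $|\Delta_j|\ge M^{-c_3}$.

Let $L=M^{(1-\epsilon)/m}$. Let $\mathcal B_i$ be the event that link $i$ has such an increment, but none of modulus at least $M^{-c_3}G_\epsilon(L)$. Apply Lemma 3 at the first such increment. It bounds the probability of $\mathcal B_i$, given the upstream links, by $1-cL^{-m}$. Hence
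$$\mathbb P(\mathcal B_1\cap\dots\cap\mathcal B_M)\le e^{-cM^\epsilon}.$$
By the Borel–Cantelli lemma, $2\max_{i\le M}\|w_i\|_\infty\ge M^{-c_3}G_\epsilon(L)$ for all large $M$.

Finally, $\|z_i\|_\infty\le\|w_i\|_\infty/C$ and $B<C$. Therefore
$$(1-B/C)\max_{i\le M}\|w_i\|_\infty\le A\max_{i\le M}\|\delta_i\|_\infty+B\|z_0\|_\infty.$$
Take logarithms and let $\epsilon\to0$. ∎

### G. Proof of Theorem 4

Index only the accepted packets. The intervals $J_j=[r_{j-1},r_j)$ have i.i.d. lengths $\ell_j$ distributed as $\varepsilon\hat D$. They are the rounds started at $T_0=0$.

(a) Choose $t_1$ such that the delay-free system contracts the state norm by a factor $1/2$ in time $t_1$. Let $n=\lceil t_1/\mathbb E\ell_1\rceil$, and let $\mathbf M$ be the map $\xi(0)\mapsto\xi(r_n)$. For $\max(p,1)<q<m$, independence gives
$$\|\Pi_{n-1}\|_{L^q}=\|1+\kappa\ell_1\|_{L^q}^n\le(1+c\varepsilon)^n=O(1).$$

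As $\varepsilon\to0$, we have $r_n\to t_1$ and $\max_{j\le n}\ell_j\to0$ in probability. Let $\|\xi(0)\|\le1$. By Lemma 2(a), the error $|x(t)-x(g(t))|$ is at most $2\Pi_{n-1}$ before $r_1$, and at most $2\kappa\Pi_{n-1}\max_{j\le n}\ell_j$ on $[r_1,r_n]$. Hence $\mathbf M$ converges in probability to the delay-free map.

Uniform integrability now gives $\mathbb E\|\mathbf M\|^p<1$ for small $\varepsilon$. Successive blocks of $n$ intervals are i.i.d., so the $p$th moments of the blockwise suprema of $|x|$ decay geometrically. Summing proves the first claim and shows that $x(t)\to0$ almost surely. Dominated convergence proves the second.

(b) Condition on the upstream links, and suppose inductively that $u=z_{i-1}\in H^1$. Write $z=z_i$, $e=w-w(g)$, and $\mathcal D=\|\dot u\|_2^2$. We first prove
$$\mathbb E\|e\|_2^2\le c\varepsilon^2\mathcal D. \tag{23}$$

The variables $y=u-z$ and $v=w-Cz$ solve the Hurwitz system
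$$\dot y=\dot u-v+e,\qquad\dot v=Ay-Cv+B\dot u+Ce.$$
Thus, for some $\mu>0$,
$$P_j:=(y^2+v^2)(r_j)\le c\int_0^{r_j}\exp(-\mu(r_j-s))\,(\dot u^2+e^2)\,ds.$$
Split this integral over the intervals $J_k$. Later lengths are independent of the past, and $1-\mathbb E\exp(-\mu\ell_1)\ge c\varepsilon$. Therefore
$$\sum_{j\le n}\mathbb EP_j\le\frac c\varepsilon\Big(\mathcal D+\mathbb E\int_0^{r_n}e^2\Big). \tag{24}$$

Put $\Omega_j=\int_{J_j}|\dot w|$, $\Omega_0=0$, and $\mathcal W_n=\sum_{j\le n}\mathbb E[(\varepsilon+\ell_j)\Omega_j^2]$. On $J_j$ we have $|e|\le\Omega_{j-1}+\Omega_j$, and $\ell_j$ is independent of $(P_{j-1},\Omega_{j-1})$. Hence $\mathbb E\int_0^{r_n}e^2\le c\mathcal W_n$.

On $J_j$, the acceleration $\dot z$ decays at rate $C$ from a value of modulus at most $|v(r_{j-1})|+\Omega_{j-1}$. Since $\dot w=Ay+B\dot u$, it follows that
$$\Omega_j^2\le c\ell_j^2(P_{j-1}+\Omega_{j-1}^2)+c\ell_j(1+\ell_j)^2\int_{J_j}\dot u^2. \tag{25}$$

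An interval of length $l$ contains at most $1+\lambda l/\varepsilon$ of the times $r_j$ on average. So, for every $f\ge0$ and every $s$,
$$\mathbb E\sum_jf(\ell_j)\mathbf 1_{J_j}(s)\le\mathbb E\big[f(\ell_1)(1+\lambda\ell_1/\varepsilon)\big].$$
For $f(l)=(\varepsilon+l)\,l\,(1+l)^2$ this is $O(\varepsilon^2)$, because $\mathbb ED^5<\infty$. Multiply (25) by $\varepsilon+\ell_j$, sum, and use (24). This gives
$$\mathcal W_n\le c\varepsilon^2(\mathcal D+\mathcal W_{n-1}).$$
For small $\varepsilon$, induction on $n$ proves (23).

With $P(s)=s^2+Cs+A$, the Laplace transforms satisfy
$$\hat z=\frac{(A+Bs)\hat u-s\hat e}{P(s)},\qquad\hat\delta_i=\frac{(s+C-B)\hat u+\hat e}{P(s)}. \tag{26}$$
At $s=\mathrm jf$ we have $|P|^2-|A+Bs|^2=f^2(f^2+C^2-B^2-2A)$. Plancherel's theorem then gives, for some $c_4>0$,
$$\|z\|_{H^1}^2\le\|u\|_{H^1}^2-c_4\mathcal D+c\sqrt{\mathcal D}\,\|e\|_2+c\|e\|_2^2.$$
By (23), for small $\varepsilon$,
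$$\mathbb E\big[\|z_i\|_{H^1}^2\mid\text{upstream links}\big]\le\|z_{i-1}\|_{H^1}^2-\tfrac12c_4\|\dot z_{i-1}\|_2^2.$$

Thus $\|z_i\|_{H^1}^2$ is a nonnegative supermartingale in $i$, and it is almost surely bounded. Summing the last inequality and using (23) also gives $\sum_i\mathbb E\|e_i\|_2^2<\infty$. Both kernels in the second formula of (26) lie in $L^2$. Hence $\|\delta_i\|_\infty\le c(\|z_{i-1}\|_2+\|e_i\|_2)$, which is almost surely bounded in $i$. ∎
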